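# Wave Kinetics in a Nonlinear Random Matrix Model via Matrix-Valued State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cubic Schrödinger equation on $\mathbb C^N$ whose linear part is a unitarily invariant random matrix. For the Gaussian Unitary Ensemble (GUE), Dubach, Germain and Harrop-Griffiths conjectured that the mode energies follow a kinetic wave equation up to the kinetic time $T_{\rm kin}$ whenever $1\ll T_{\rm kin}\ll N$. They proved this for times below $T_{\rm kin}^{2/3}$. We prove the conjecture, in the norm of their theorem, for every power-law scaling in this range and up to any fixed multiple of $T_{\rm kin}$. The proof treats the whole trajectory as a matrix-valued unknown whose columns are indexed by time. Its main tool is a form of matrix-valued state evolution whose error does not depend on the number of columns. No diagram expansion is used.

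## I. Introduction

Consider $N$ coupled oscillators governed by
$$
i\dot u=Hu+\varepsilon|u|^2u,\qquad H=V\Lambda V^*, \tag{1}
$$
where $\Lambda=\operatorname{diag}(\lambda_k)$ is real, $V$ is Haar distributed on the unitary group, and the nonlinearity acts entrywise. The mode amplitudes are $a=V^*u$. Their initial values are deterministic and of order one.

Suppose the eigenvalues have limiting density $\rho$. Wave turbulence theory predicts that $\mathbb E|a_k(t)|^2\approx n(\varepsilon^2t,\lambda_k)$, where
$$
\partial_\tau n=4\pi\big[g*g*\check g+n\,(g*g*\check\rho-2\,g*\rho*\check g)\big],\qquad g=n\rho, \tag{2}
$$
and $\check g(\lambda)=g(-\lambda)$. This is the four-wave collision integral written with convolutions. The problem is to justify (2) for times of order $T_{\rm kin}=\varepsilon^{-2}$.

The model was proposed by Dubach, Germain and Harrop-Griffiths [1] for waves in a chaotic medium. They conjectured that (2) holds on the kinetic time scale when $1\ll T_{\rm kin}\ll N$. Using Feynman diagrams and Weingarten calculus, they reached times $N^{-\kappa}T_{\rm kin}^{2/3}$, during which the energies change by $o(1)$. We know of no later improvement. A real version of (1) was simulated in [2], and a formal derivation on chaotic manifolds appears in [3].

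For the Schrödinger equation on tori of dimension at least three, Deng and Hani reached the kinetic time [4] and then its large multiples [5]. Equilibrium correlations on a lattice were treated earlier in [6]. These proofs analyze diagrams built on translation invariance, which (1) lacks.

Our approach comes from approximate message passing. Extending [7]–[9], Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [10] analyzed recursions on $N\times d$ matrices that alternate Haar rotations with row-wise maps. When the maps are divergence free, forward and backward messages are asymptotically orthogonal. Their rows are Gaussian, with $d\times d$ covariances given by a *state evolution* (SE). Equation (1) has this structure if each row holds an entire time history. The $d\times d$ covariance becomes a two-time correlation, and the averaged Jacobian becomes a memory kernel.

The analysis in [10] fixes $d$ and the number of iterations, whereas we need $d$ almost as large as $N$. The main technical contribution of this paper is a splitting into forward and backward messages that remains accurate in this regime. It replaces conditioning on past iterates by a differential operator on the unitary group. Combined with a smoothing estimate, it shows that errors grow on the time scale $\varepsilon^{-2}$ rather than $\varepsilon^{-1}$.

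Several other ingredients are borrowed. Message passing was used to analyze continuous-time dynamics over bounded times in [11]. Integration by parts on the unitary group is the Schwinger–Dyson method [12], and our Gaussian approximation follows the Stein–Malliavin pattern [13]. The smoothing estimate is modeled on Kato's [14]. Polynomial inequalities enter random matrix theory in a different way in [15]. For diagram-free methods in the linear random Schrödinger equation, see [16].

*Notation.* We put $\langle x,y\rangle=N^{-1}\sum_k\bar x_ky_k$, $|x|=\langle x,x\rangle^{1/2}$, $|x|_1=N^{-1}\sum_k|x_k|$, $|x|_\infty=\max_k|x_k|$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The Fourier transform is $\hat f(\sigma)=\int e^{-i\sigma\lambda}f(\lambda)\,d\lambda$, and $h=\hat\rho$. Constants $C,c>0$ do not depend on $N$ and may change from line to line.

## II. Example Applications

### A. The GUE Model

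In [1], $H$ is a GUE matrix of size $N=2M+1$ with increasing eigenvalues $\lambda_{-M},\dots,\lambda_M$. The data are $a_k(0)=A(k/M)$ with $A\in C^1[-1,1]$. The coupling is $\varepsilon=\mu^2/M$ with $\mu=M^\beta$, and the conjectured range is $1/4<\beta<1/2$ [1, §1.4].

Let $\rho$ be the semicircle density, define $\nu$ by $2\int_0^{\nu(x)}\rho=x$, and let $n$ solve (2) with $n(0,\nu(x))=|A(x)|^2$. Since $dx=2\rho\,d\lambda$, the function $n(\tau,\nu(x))$ solves the kinetic equation (1.8) of [1].

**Corollary 1.** *Let $1/4<\beta<1/2$, $\kappa>0$ and $\tau_*<\infty$. There is $c>0$ such that, for large $N$ and $N^\kappa\le t\le\tau_*T_{\rm kin}$,*
$$
\frac1N\sum_k\Big|\mathbb E|a_k(t)|^2-n\big(t/T_{\rm kin},\nu(k/M)\big)\Big|\le N^{-c}\,\frac t{T_{\rm kin}}.
$$

Apart from the value of $c$, this contains [1, Theorem 1.1].

### B. Other Spectra

The proof uses only the unitary invariance of $H$ and a bound on its eigenvalue counting function. For example, the eigenvalues may be the quantiles of any compactly supported $C^2$ density, including one with several bands.

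## III. Multi-Layer Matrix Iteration

### A. Divergence-Free Form

Define, with entrywise products,
$$
\mathcal N(x,y,z)=V^*\big(Vx\cdot\overline{Vy}\cdot Vz\big)-\langle y,x\rangle z-\langle y,z\rangle x,\qquad \mathcal N(a)=\mathcal N(a,a,a).
$$
The subtracted terms remove the averaged linear part of the cubic, as the Onsager correction does in [10]. Since $|a|$ is conserved, multiplying $a$ by $e^{2i\varepsilon|a|^2t}$ gives the Wick-ordered equation of [1],
$$
\dot a=-i\Lambda a-i\varepsilon\mathcal N(a). \tag{3}
$$

The law of $V$ is invariant under diagonal unitaries. We may therefore multiply the $a_k(0)$ by independent uniform phases $e^{i\theta_k}$ without changing the joint law of the $|a_k(t)|$. We do so from now on.

### B. Algorithm Details

The solution on $[0,T]$ is approximated in $L$ layers, one for each time window.

**Algorithm 1.** Set $y=a(0)$. For $\ell=1,\dots,L$, with $t_0=(\ell-1)T/L$ and $t\in[t_0,\ell T/L]$:

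1. Set $a^{\ell,0}(t)=e^{-i(t-t_0)\Lambda}y$.
2. For $m=0,\dots,K-1$, set
$$a^{\ell,m+1}(t)=a^{\ell,0}(t)-i\varepsilon\int_{t_0}^te^{-i(t-s)\Lambda}\mathcal N(a^{\ell,m}(s))\,ds.$$
3. Output $a^{\ell,K}$ on this window and set $y=a^{\ell,K}(\ell T/L)$.

We take $L$ to be a large constant and $K=\lceil\log N/\sqrt{\log\log N}\rceil$. The iteration error will be $(CK^{-1/2})^K$, which is smaller than every power of $N$. The degree of the iterates as polynomials in $V,\bar V$ is only $O(3^{LK})=N^{o(1)}$.

## IV. Analysis in the Large System Limit

### A. Large System Limit

We consider a sequence of problems indexed by $N$, with a fixed $\kappa>0$.

*1) Scaling.* We assume $N^\kappa\le\varepsilon^{-2}\le N^{1-\kappa}$.

*2) Assumption on the spectrum.* The $\lambda_k$ are deterministic and uniformly bounded. The probability density $\rho$ has compact support and bounded variation, and
$$
|h(\sigma)|\le C(1+|\sigma|)^{-3/2},\qquad d_N:=\sup_E\Big|\frac{\#\{k:\lambda_k\le E\}}N-\int_{-\infty}^E\rho\Big|\le N^{-\kappa}\varepsilon^2 .
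$$

*3) Assumption on the initialization.* We have $|a(0)|_\infty\le C$ and $N^{-1}\sum_k\big||a_k(0)|^2-n_0(\lambda_k)\big|\le N^{-\kappa}$, where $n_0\ge0$ is bounded and Lipschitz on $\mathbb R$.

### B. Main Result

**Theorem 1.** *Let $n$ solve (2) with initial value $n_0$, and fix $\tau_*<\infty$. There is $c>0$ with the following property for large $N$. Let $N^\kappa\le T\le\tau_*\varepsilon^{-2}$, $\tau=\varepsilon^2T$, and*
$$
\Delta_k=|a_k(T)|^2-|a_k(0)|^2-\big(n(\tau,\lambda_k)-n_0(\lambda_k)\big).
$$
*Then, for all deterministic weights with $|\varphi_k|\le1$,*
$$
\mathbb P\Big(\Big|\frac1N\sum_k\varphi_k\Delta_k\Big|>N^{-c}\tau\Big)\le N^{-c\log N},\qquad \frac1N\sum_k|\mathbb E\Delta_k|\le N^{-c}\tau .
$$

The weights need no smoothness, and the first bound describes a single realization of $V$. The two terms of (2) have a direct meaning in the SE. The gain term is the power spectrum of the backward message. The term proportional to $n$ comes from the memory kernel.

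The proof is in Appendix D. It rests on a general result about polynomials of a Haar matrix, Theorem 2, which is stated in Appendix B and proved in Appendix E.

## Conclusions

Treating time as the column index of a matrix-valued recursion gives the kinetic limit of (1) for all kinetic times. The method allows $T_{\rm kin}$ to be as large as $N^{1-\kappa}$. We have not treated scalings within a factor $N^{o(1)}$ of the endpoints, estimates uniform in the mode index, or the orthogonal ensemble of [2].

## Appendix A. State Evolution Equations

Put $F(z)=2|z|^2z$ and, with $\hat g=\hat g(\tau,\sigma)$,
$$
S(\tau,\lambda)=\int_{\mathbb R}F(\hat g)e^{i\sigma\lambda}d\sigma,\qquad
\Gamma(\tau,\lambda)=\int_0^\infty\big(4h|\hat g|^2-2\bar h\hat g^2\big)e^{i\sigma\lambda}d\sigma .
$$
By Fourier inversion, $S=4\pi g*g*\check g$, and (2) reads
$$
\partial_\tau n=S-2(\operatorname{Re}\Gamma)\,n. \tag{4}
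$$

**Lemma 1.** *Equation (2) has a unique global solution. On $[0,\tau_*]$, both $n$ and $\partial_\tau n$ are bounded and Lipschitz in $\lambda$, and $|\hat g|+|\partial_\tau\hat g|\le C(1+|\sigma|)^{-1}$.*

*Proof.* Equation (2) is a polynomial ODE in $W^{1,\infty}(\mathbb R)$. It preserves $n\ge0$ and $\int g$, as in [1, §1.6]. Young's inequality gives $\|\operatorname{Re}\Gamma\|_\infty\le C$ and $\|S\|_\infty\le C\|n\|_\infty$, so $n$ stays bounded. Placing a derivative on one convolution factor then gives $\|\partial_\lambda\operatorname{Re}\Gamma\|_\infty\le C$ and $\|\partial_\lambda S\|_\infty\le C\|n\|_{W^{1,\infty}}$. Gronwall's inequality bounds the Lipschitz norm. Finally, $g$ and $\partial_\tau g$ have compact support and bounded variation. ∎

Define
$$
\psi(\tau,\lambda)=e^{-\int_0^\tau\Gamma(\tau',\lambda)d\tau'},\qquad U_\lambda(t,s)=e^{-i(t-s)\lambda}\frac{\psi(\varepsilon^2t,\lambda)}{\psi(\varepsilon^2s,\lambda)},
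$$
and $U=\operatorname{diag}(U_{\lambda_k})$. For fixed $s,t\le T$ and deterministic diagonal $\Phi$ with $\|\Phi\|\le1$, put
$$
\mathsf k_\Phi(s',t')=\operatorname{tr}\big[U(s,s')^*\Phi\,U(t,t')\big].
$$

**Lemma 2.**

*(a) The kernels $1_{\pm(t-s)>0}\operatorname{tr}e^{-i(t-s)\Lambda}$ have operator norm at most $C$ on $L^2[0,T]$. Moreover,*
$$
\int_0^T|\langle y,e^{-it\Lambda}x\rangle|^2dt\le C|y|_\infty^2|x|^2. \tag{5}
$$

*(b) The kernel $1_{s<t}\big(\operatorname{tr}U(t,s)-h(t-s)\big)$ has operator norm at most $N^{-c}$.*

*(c) In $L^2([0,T]^2)$ we have $\|\mathsf k_\Phi\|\le C\sqrt T$. Also $\mathsf k_I=\mathsf k^0+\mathsf k^1$, where $\|\mathsf k^1\|\le N^{-c}\sqrt T$ and $|\mathsf k^0|\le C(1+|t-t'-s+s'|)^{-3/2}$.*

*Proof.* Let $\mathcal A$ be the Banach algebra of functions $\phi(\lambda)=\int e^{i\sigma\lambda}\mathsf m(d\sigma)$ with norm $\int(1+|\sigma|)^{3/2}|\mathsf m|(d\sigma)$. By Lemma 1, $\Gamma$, $\psi^{\pm1}$ and $\partial_\tau\psi^{\pm1}$ are bounded in $\mathcal A$. For $\phi$ in its unit ball, write
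$$
\operatorname{tr}[\phi(\Lambda)e^{-i\sigma\Lambda}]=\widehat{\phi\rho}(\sigma)+\mathsf e_\phi(\sigma).
$$
The first term is $O((1+|\sigma|)^{-3/2})$.

The Fourier transform of $1_{\pm\sigma>0}e^{-|\sigma|/T}\mathsf e_\phi$ is the integral of $\phi(\lambda)/(T^{-1}\pm i(\lambda-E))$ against the empirical spectral measure minus $\rho$. Integration by parts bounds it by $Cd_NT/(1+|E|)$. Hence the $L^2[-2T,2T]$ norm of $\mathsf e_\phi$ is at most $N^{-c}$, and so are its one-sided convolution norms on $L^2[0,T]$. Taking $\phi=1$ proves the first part of (a), and (5) follows by the $TT^*$ argument.

To handle the slowly varying factors, write
$$
\psi^{\pm1}(\varepsilon^2t)=1+\int_0^{\tau_*}1_{\tau'<\varepsilon^2t}\,\partial_\tau\psi^{\pm1}(\tau')\,d\tau'.
$$
This is a superposition of time cutoffs multiplied by fixed elements of $\mathcal A$. Part (c) follows by applying (5) and the bounds on $\mathsf e_\phi$ for each fixed $s'$.

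In (b), the same superposition lets us replace the trace by integration against $\rho$. The remaining kernel is $O(\varepsilon^2(1+|t-s|)^{-1/2})$, because the ratio of the two $\psi$ factors is $1+O(\varepsilon^2|t-s|)$ in $\mathcal A$. Its operator norm is $O(\varepsilon)$. ∎

## Appendix B. Large System Limit Details

Set
$$
\delta=N^{-1/2},\qquad \Theta=\exp\big(\log N/(\log\log N)^{1/3}\big).
$$
We write $A\lesssim A'$ for $A\le\Theta^CA'$. The quantities $\varepsilon$, $\delta/\varepsilon$, $\delta\sqrt T$ and $1/T$ are at most $N^{-c}$, even after multiplication by $\Theta^C$.

A *path* $x(t)$ on an interval $I\subset[0,T]$ is a polynomial in $V,\bar V$ of degree at most $\Theta^C$. Its coefficients are bounded functions of $(t,\theta)$, piecewise continuous in $t$. Define
$$
\|x(t)\|_p=(\mathbb E|x(t)|^p)^{1/p},\qquad \|x\|_{p,r}=\Big\|\Big(\int_I|x(t)|^rdt\Big)^{1/r}\Big\|_p .
$$
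All exponents lie in $[1,\Theta]$, unless $r=\infty$ is stated. Constants do not depend on the exponents.

An expression in paths $x^1,\dots,x^m$, listed with multiplicity, is called $O(\delta)$ if
$$
\|\cdot\|_{p,r}\lesssim\delta\prod_\alpha\|x^\alpha\|_{p_\alpha,r_\alpha}\quad\text{whenever}\quad \frac1p=\sum_\alpha\frac1{p_\alpha},\quad\frac1r=\sum_\alpha\frac1{r_\alpha}.
$$
Constant paths on a unit interval give the corresponding statements at fixed times.

For skew-Hermitian $B$, let $\partial_Bx(V)=\frac d{ds}x(Ve^{sB})|_{s=0}$. Take $B$ to be $i$ times an independent GUE matrix with $\mathbb E|B_{kl}|^2=1/N$, and define
$$
Qx=\mathbb E_B[B\,\partial_Bx],\qquad P=1-Q .
$$
Neither operator increases the degree. If $x$ does not depend on $V$, then $Qx=0$. If $x=V^*\phi$ with $\phi$ independent of $V$, then $Qx=x$. Thus $P$ and $Q$ play the roles of the forward and backward messages in [10].

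**Theorem 2.** *The following hold for all paths.*

*(a) We have*
$$
\|Qx\|_{p,r}\lesssim\|x\|_{p,r},\qquad \big\||VPx|_\infty\big\|_{p,r}\lesssim\|x\|_{p,r},\qquad \|PV^*x\|_{p,r}\lesssim\big\||x|_1\big\|_{p,r}.
$$
*The first bound also holds for $r=\infty$.*

*(b) $\langle y,Qx\rangle=\langle Qy,x\rangle+O(\delta)$ and $\langle Qy,Px\rangle=O(\delta)$.*

*(c) For deterministic diagonal matrices with $\|f_s\|\le C$,*
$$
\Big\|\int_I\big(Qf_sQ-(\operatorname{tr}f_s)Q\big)x(s)\,ds\Big\|_p\lesssim\delta^2\|x\|_{p,1}.
$$

*(d) For $m\le3$,*
$$
\frac1N\sum_j\prod_{\alpha=1}^m\overline{(VPx^\alpha)_j}\,(VPy^\alpha)_j=\sum_{\pi\in S_m}\prod_{\alpha=1}^m\langle Px^\alpha,Py^{\pi(\alpha)}\rangle+O(\delta).
$$

We record what this gives for the nonlinearity. Its derivative is $D\mathcal N(b)[x]=2\mathcal N(b,b,x)+\mathcal N(b,x,b)$.

**Lemma 3.** *Let $b^\alpha=Px^\alpha$ and $d^\alpha=Py^\alpha$. Then*
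$$
\langle\mathcal N(b^1,b^2,b^3),\mathcal N(d^1,d^2,d^3)\rangle=\langle d^2,b^2\rangle\big(\langle b^1,d^1\rangle\langle b^3,d^3\rangle+\langle b^1,d^3\rangle\langle b^3,d^1\rangle\big)+O(\delta), \tag{6}
$$
$$
|\mathcal N(b^1,b^2,b^3)|^2\le2|x^1|^2|x^2|^2|x^3|^2+O(\delta). \tag{7}
$$
*At fixed times, for $p\ge2$ and deterministic $|\gamma|\le1$,*
$$
P\mathcal N(b^1,b^2,b^3)=O(\delta), \tag{8}
$$
$$
P\,D\mathcal N(b^1)[\gamma\mathcal N(b^2)]=\big(4\gamma|\langle b^2,b^1\rangle|^2+2\bar\gamma\langle b^2,b^1\rangle^2\big)b^2+O(\delta). \tag{9}
$$

*Proof.* Expand the left side of (6) and apply Theorem 2(d). The subtracted terms in $\mathcal N$ cancel the pairings internal to either factor. For (7), also use $|Px|^2+|Qx|^2=|x|^2+O(\delta)$.

Let $Z=\mathcal N(b^1,b^2,b^3)$. By (b) and (d), $\langle y,PZ\rangle=\langle Py,Z\rangle+O(\delta)=O(\delta)$. Taking $y=PZ$ and the $L^{p/2}$ norm proves (8).

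For (9), use the identities
$$
\langle Py,\mathcal N(b,b,x)\rangle=\langle\mathcal N(b,b,Py),x\rangle,\qquad \langle Py,\mathcal N(b,x,b)\rangle=\langle x,\mathcal N(b,Py,b)\rangle .
$$
By (6) and (b), the two sides of (9) have the same inner product with $y$, up to $O(\delta)$. Take $y$ to be their difference. ∎

## Appendix C. General Multi-Layer Recursions

Define
$$
\|x\|_{X,p}=\|x\|_{p,\infty}+\|Qx\|_{p,2}.
$$
On an interval of length $\varepsilon^{-2}$, a bound on this norm says that $Qx$ is typically of size $\varepsilon$.

### A. Linear and Cubic Estimates

**Lemma 4.** *Let $p\ge2$ and $\dot x=-i\Lambda x+Qf_1+f_2$, with value $x_0$ at either endpoint of $I$. Then*
$$
\|x\|_{X,p}\le C\big(\|x_0\|_p+\|f_1\|_{p,2}+\|f_2\|_{p,1}\big).
$$
*The same holds if $-\varepsilon^2\Gamma(\varepsilon^2t,\Lambda)x$ is added to the equation.*

*Proof.* First let $x_0=f_2=0$. Theorem 2(b) gives $\|Qf_1\|_{p,2}\le2\|f_1\|_{p,2}$. By Theorem 2(c),
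$$
Qx(t)=\int_{t_0}^t\operatorname{tr}\big(e^{-i(t-s)\Lambda}\big)Qf_1(s)\,ds
$$
up to an error whose $(p,2)$ norm is $\lesssim T\delta^2\|f_1\|_{p,2}$. Lemma 2(a) now bounds $\|Qx\|_{p,2}$. Also,
$$
\tfrac d{dt}|x|^2=2\operatorname{Re}\langle Qx,f_1\rangle+O(\delta),
$$
so
$$
\|x\|_{p,\infty}^2\le\big(2\|Qx\|_{p,2}+\Theta^C\delta\sqrt T\|x\|_{p,\infty}\big)\|f_1\|_{p,2}.
$$
This proves the first case, in both time directions.

Next let $f_1=0$ and $A=\|x_0\|_p+\|f_2\|_{p,1}$. Clearly $\|x\|_{p,\infty}\le A$. Let $y$ solve $\dot y=-i\Lambda y+Q(Qx)$ and vanish at the other endpoint. The first case gives $\|y\|_{p,\infty}\le C\|Qx\|_{p,2}$. Integrating
$$
\tfrac d{dt}\langle y,x\rangle=\langle Q(Qx),x\rangle+\langle y,f_2\rangle
$$
and using Theorem 2(b) yields $\|Qx\|_{p,2}^2\le(C+\Theta^C\delta\sqrt T)A\|Qx\|_{p,2}$.

The damping term can be included in $f_2$ and absorbed on each of a bounded number of intervals of length $c\varepsilon^{-2}$. ∎

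Call a path *good with exponent $p\ge\log N$* if
$$
\|x\|_{X,p}\le C_0,\qquad \big\||x(t)|_\infty+|Vx(t)|_\infty\big\|_p\le\Theta^2\quad\text{for all }t.
$$
The constants in the next two lemmas depend on $C_0$.

**Lemma 5.** *Let $x^1,x^2$ be good with exponents $p_1,p_2$, and let $1/p=1/p_1+1/p_2+1/p_3\le1/4$. The following hold for any order of the arguments of $\mathcal N$.*

*(a) If $\|z\|_{p_3,r}\lesssim1$ for $2\le r\le8$, then*
$$\|P\mathcal N(Px^1,Px^2,z)\|_{p,2}\le C\|z\|_{p_3,2}+N^{-c}.$$

*(b) If $\|x^3\|_{X,p_3}\le1$, then*
$$
\varepsilon\|\mathcal N(x^1,x^2,x^3)\|_{p,2}+\varepsilon\|P\mathcal N(x^1,x^2,x^3)\|_{p,1}\le C\varepsilon|I|^{1/2}+N^{-c}.
$$

*Proof.* We measure the factors $|VPx^\alpha|_\infty$ with time exponent $\log N$. They are $\lesssim1$ by Theorem 2(a), since $T^{1/\log N}\le C$. By goodness, the same holds for $|VQx^1|_\infty$ and $|VQx^2|_\infty$.

(a) Put $Z=\mathcal N(Px^1,Px^2,z)$ and $y=PZ$. Hölder's inequality gives $\|Z\|_{p,r}+\|y\|_{p,r}\lesssim1$ for $r=2,4$. By Theorem 2(b), $|y|^2=\langle Py,Z\rangle+O(\delta)$. The symmetry of the quartic form gives $|\langle Py,Z\rangle|\le|z||Z'|$, where $Z'$ is $\mathcal N$ applied to $Px^1,Px^2,Py$ in some order.

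Apply (7) to $Z'$. In its error term, use time exponent $4$ for $y$ and $8$ for $x^1,x^2$. With $1/p'=1/p+1/p_1+1/p_2$, we get
$$
\|Z'\|_{p',2}^2\le C\|y\|_{p,2}^2+\Theta^C\delta\sqrt T .
$$
Hence $\|y\|_{p,2}^2\le C\|z\|_{p_3,2}\|y\|_{p,2}+N^{-c}$, which proves (a).

(b) Expand each argument as $Px^\alpha+Qx^\alpha$. Note that $\|Qx^\alpha\|_{p_\alpha,r}\lesssim1$ for $2\le r\le\infty$.

- The term with no $Q$ has $(p,2)$ norm at most $C|I|^{1/2}$ by (7). Its image under $P$ has $(p,1)$ norm $\lesssim T\delta$ by (8).
- In a term with at least one $Q$, estimate one such factor in $|\cdot|$, choosing $Qx^3$ if it occurs. Estimate the other two factors in $|V\cdot|_\infty$. The $(p,2)$ norm is $\lesssim1$.
- If there is exactly one $Q$, part (a) bounds the $(p,1)$ norm of the image under $P$ by $C|I|^{1/2}$.
- If there are at least two, estimate two such factors in $|\cdot|$, including $Qx^3$ if it occurs. The entrywise product is then controlled in $|\cdot|_1$. By Theorem 2(a), the image under $P$ has $(p,1)$ norm $\lesssim1$.

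Multiplying by $\varepsilon$ and summing proves (b). ∎

Consider operators
$$
\mathcal Tx(t)=-i\varepsilon\int_{t_0}^te^{-i(t-s)\Lambda}\mathcal L(s)x(s)\,ds, \tag{10}
$$
where $t_0$ is an endpoint of $I$. Here $\mathcal L$ is a sum of at most three maps, each obtained by placing good paths in two slots of $\mathcal N$.

**Lemma 6.** *Let $\mathcal T_1,\dots,\mathcal T_m$ have the same base point, with $m\le\log N$. Suppose the paths in $\mathcal T_\alpha$ are good with exponent $p_\alpha$, and $1/p=1/p_0+\sum_\alpha2/p_\alpha\le1/4$. Then*
$$
\|\mathcal T_m\cdots\mathcal T_1x\|_{X,p}\le(Cm^{-1/2})^m\|x\|_{X,p_0}.
$$

*Proof.* Cut $I$ into $m$ equal pieces and split each integral accordingly. By Lemmas 4 and 5(b), each piece of each operator has norm at most $Cm^{-1/2}$ between the relevant spaces. A product of pieces vanishes unless they are weakly ordered in time. There are at most $4^m$ ordered choices. ∎

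### B. Convergence of Algorithm 1

**Lemma 7.** *Let $\bar p=\log^2N$ and let $L$ be a sufficiently large constant. The output of Algorithm 1 is good on $[0,T]$ with exponent $\bar p$. It solves (3) up to a residual $\varrho$ with $\|\varrho\|_{\bar p/3,\infty}\le N^{-20}$. With probability at least $1-N^{-c\log N}$, it stays within $N^{-10}$ of the exact solution.*

*Proof.* Number the iterates of all layers consecutively by $\alpha=1,\dots,\alpha_*$, where $\alpha_*=L(K+1)$. Set $p_\alpha=20^{\alpha_*-\alpha}\bar p$ for $0\le\alpha\le\alpha_*$. For large $N$ these exponents and all degrees are at most $\Theta$.

We show by induction that iterate $\alpha$ is good with exponent $p_\alpha$, and that the starting value $y$ of its layer satisfies $\|y\|_{p_\alpha}\le|a(0)|+1$.

*The $X$ bound.* Lemmas 4 and 5(b) bound the norm of the new iterate by
$$
C_1(|a(0)|+1)+C(C_0)\sqrt{\tau_*/L}+o(1),
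$$
where $C_1$ does not depend on $C_0$. Choose $C_0$ first and then $L$.

*The entrywise bound.* Within a layer, the derivative of an iterate with respect to $y$ is a sum of chains of operators (10) applied to the free evolution. There is at most one chain of each length. Each $\mathcal L$ equals $D\mathcal N$ at a different earlier iterate.

The map $D\mathcal N$ is symmetric for $\operatorname{Re}\langle\cdot,\cdot\rangle$. Consequently, the transpose of a chain with respect to $\operatorname{Im}\langle\cdot,\cdot\rangle$ is the reversed chain, run backward from the observation time.

Apply Lemmas 4 and 6 to these transposes, layer by layer. Start from the unit vectors $\sqrt Ne_j$ and $\sqrt NV^*e_j$, and from $i$ times these vectors. The exponents are admissible because $1/p_0+\sum_{1\le\alpha'<\alpha}2/p_{\alpha'}\le1/p_\alpha$. The resulting vectors at time zero have $L^{p_\alpha}$ norm at most $C^L$.

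Let $f$ be an entry of the iterate, or of its image under $V$, at a fixed time. Since $|a(0)|_\infty\le C$, the Euclidean gradient of $f$ in $\theta$ has $L^{p_\alpha}$ norm at most $C^L$. A common shift of the phases rotates $f$, so $\mathbb E_\theta f=0$. The dimension-free Poincaré inequality on the torus implies [17]
$$
\|f-\mathbb E_\theta f\|_p\le Cp\,\|\nabla_\theta f\|_p\qquad(p\ge2).
$$
Thus $\|f\|_{p_\alpha}\le C^L\Theta$. Taking the maximum over entries costs $N^{1/p_\alpha}\le e$.

*The end of a layer.* Consecutive differences of iterates are related by operators (10), since
$$
\mathcal N(a)-\mathcal N(a')=\mathcal N(a-a',a,a)+\mathcal N(a',a-a',a)+\mathcal N(a',a',a-a').
$$
By Lemma 6, the last difference has norm at most $N^{-30}$ in the exponent of the last iterate. The bound $|\mathcal N(x,y,z)|\le3N|x||y||z|$ gives the residual estimate, with one third of that exponent. Since $\langle a,\mathcal N(a)\rangle$ is real, $|a|$ changes by at most $\int|\varrho|$. This bounds the next starting value and closes the induction. The output is good with constant $LC_0$.

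*The exact solution.* Take $\mathcal L=D\mathcal N(a)$ at the output $a$. Let $J_m(t,s)$ be the real-linear map obtained by applying $\mathcal T^m$, with base point $s$, to $e^{-i(t-s)\Lambda}$. Apply Lemma 6 to the $2N$ real basis vectors, with $p=\log N$. By Markov's inequality, with the stated probability,
$$
\int_0^T\sup_{t\ge s}\|J_m(t,s)\|_{\rm op}\,ds\le N^3(Cm^{-1/2})^m\quad(1\le m\le K),
$$
and also $\sup|\varrho|\le N^{-19}$.

The difference $\eta$ between the exact solution and $a$ solves the linearized equation, with forcing of size at most $CN|\eta|^2+N^{-19}$ while $|\eta|\le1$. Iterating its Duhamel formula $K$ times gives, on any initial interval where $|\eta|\le1$,
$$
\sup|\eta|\le N^4\big(CN\sup|\eta|^2+N^{-19}\big)+\tfrac12\sup|\eta|.
$$
Since $\eta(0)=0$, continuity gives $\sup|\eta|\le N^{-10}$. ∎

## Appendix D. Proof of Theorem 1

By Lemma 7, it suffices to analyze the output of Algorithm 1, which we now call $a$. Put
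$$
b=Pa,\qquad \xi=\mathcal N(b),\qquad G(s,t)=\langle a(s),a(t)\rangle,\qquad G_*(s,t)=\hat g(\varepsilon^2t,t-s).
$$

Fix $p=\log N$. A star in place of an exponent means $\bar p/C$. If $\|Y\|_{2p}\le N^C$ and $1/p'=1/p-C/\bar p$, interpolation gives
$$
\|Y\|_{p'}\le C\|Y\|_p+N^{-2}. \tag{11}
$$
This lets us return to exponent $p$ after using Hölder's inequality with factors bounded in a starred norm.

### A. A Priori Bounds

Goodness gives $\|\mathcal N(a(t))\|_*\lesssim1$. The expansion in Lemma 5(b) gives $\|P\mathcal N(a)\|_{*,2}\lesssim1$. Lemma 4 on $[s,t]$ therefore yields
$$
\|a-e^{-i(\cdot-s)\Lambda}a(s)\|_{X,*}\lesssim\varepsilon|t-s|^{1/2}. \tag{12}
$$
Take $s=0$ and recall that $Qe^{-it\Lambda}a(0)=0$. Then $\|Qa\|_{*,r}\lesssim\sqrt\tau$ for $2\le r\le\infty$. Using this in the same expansion gives
$$
\|\mathcal N(a)-\xi\|_{*,2}\lesssim\sqrt\tau,\qquad \|P\mathcal N(a)-P\,D\mathcal N(b)[Qa]\|_{*,1}\lesssim\tau+T\delta. \tag{13}
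$$

We also need
$$
\big\|\,\|G\|_{L^2([0,T]^2)}\big\|_*\lesssim\sqrt T. \tag{14}
$$
Approximate $e^{it\Lambda}a(t)$ by its values at the left endpoints of dyadic intervals of length $2^{-m}T$. By (12), the difference of two successive approximations takes $2^m$ values, each of starred norm $\lesssim2^{-m/2}$. Apply (5) with $y=a(s)$ on each interval. Each level then contributes $\lesssim1$ to $\|G(s,\cdot)\|_{L^2}$. After $O(\log N)$ levels the intervals have length at most one, and the remainder contributes $\lesssim\varepsilon\sqrt T$. Integrating in $s$ proves (14).

### B. The Memory Kernel

Define
$$
w(t)=-i\varepsilon\int_0^th(t-s)\xi(s)\,ds,\qquad z=Qa-w .
$$
By (7), $\|\xi(t)\|_*\le C$. Hence $\|z\|_{*,r}\lesssim\sqrt\tau$ for $2\le r\le8$. We measure the distance from the SE by
$$
Z(t)=\tau^{-1/2}\|1_{[0,t]}z\|_{p,2}+\sup_{s,s'\le t}\|G(s,s')-G_*(s,s')\|_p .
$$
Fix $0\le t_1<t_2\le T$ and put
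$$
\mathcal R=N^{-c}+Z(t_1)+\big((t_2-t_1)/T\big)^{1/2}Z(t_2).
$$
We will show that $Z(t_2)\le C\mathcal R$. Until then, time norms are over $[0,t_2]$.

We first claim that
$$
P\mathcal N(a)=-i\varepsilon\Gamma(\varepsilon^2t,\Lambda)a+\mathcal E,\qquad \varepsilon\|\mathcal E\|_{p,1}\le C\tau\mathcal R. \tag{15}
$$
By (13), we may replace the left side by $P\,D\mathcal N(b)[w+z]$. Apply Lemma 5(a) to $z/\sqrt\tau$ on $[0,t_1]$ and on $[t_1,t_2]$. With (11) and Cauchy–Schwarz in time, this bounds the contribution of $z$ by $C\tau\mathcal R$.

By (9), up to an error $\lesssim\varepsilon\delta$ at each time, the contribution of $w$ is
$$
-i\varepsilon\int_0^t\Big(4h(t-s)|\langle b(s),b(t)\rangle|^2-2\overline{h(t-s)}\langle b(s),b(t)\rangle^2\Big)b(s)\,ds .
$$
We make four replacements and record their costs in the norm $\varepsilon\|\cdot\|_{p,1}$.

1. Replacing $b$ by $a$ costs $\lesssim\varepsilon\tau$, by the bound on $Qa$.
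2. Replacing $G$ by $G_*$ costs $C\tau\mathcal R$, since $h\in L^1$.
3. Replacing $a(s)$ by $e^{i(t-s)\Lambda}a(t)$ costs $\lesssim\varepsilon\tau$, by (12).
4. Extending the integral to all $t-s\ge0$ costs $C\tau T^{-1/2}$.

The result is $-i\varepsilon\Gamma a$, which proves (15).

### C. The Backward Message

Write $a(t)=U(t,0)a(0)+v(t)+a'(t)$, where
$$
v(t)=-i\varepsilon\int_0^tU(t,s)Q\xi(s)\,ds .
$$
The remainder $a'$ starts from zero. It solves the damped equation of Lemma 4 with forcing $-i\varepsilon Q(\mathcal N(a)-\xi)-i\varepsilon\mathcal E+\varrho$. Since $\varepsilon\sqrt\tau=\tau T^{-1/2}$, we obtain
$$
\|v(t)\|_*\le C,\qquad \|a'\|_{X,p}\le C\tau\mathcal R. \tag{16}
$$

In $Qv$, Theorem 2(c) replaces $QUQ$ by $(\operatorname{tr}U)Q$. Lemma 2(b) then replaces $\operatorname{tr}U$ by $h$, and (8) replaces $Q\xi$ by $\xi$. Hence $\|Qv-w\|_{p,2}\le N^{-c}\sqrt\tau$. Together with (16), this gives
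$$
\tau^{-1/2}\|z\|_{p,2}\le C\mathcal R. \tag{17}
$$

### D. The Two-Time Covariance

Let $t\le s\le t_2$ and $\Phi=\operatorname{diag}(\varphi_k)$. In $\langle a(s),\Phi a(t)\rangle$, the terms containing $a'$ have $L^p$ norm at most $C\tau\mathcal R$. The cross terms between $v$ and $Ua(0)$ are $\lesssim\varepsilon T\delta\le N^{-c}\tau$. Indeed, Theorem 2(b) moves $Q$ onto a vector that does not depend on $V$.

Next, Theorem 2(b) and (c) give
$$
\langle v(s),\Phi v(t)\rangle=\varepsilon^2\int_0^s\!\!\int_0^t\mathsf k_\Phi(s',t')\langle\xi(s'),Q\xi(t')\rangle\,dt'ds'
$$
up to an error $\lesssim\varepsilon T\delta+\varepsilon^2T^2\delta^2$. By (6), (8) and Theorem 2(b),
$$
\langle\xi(s'),Q\xi(t')\rangle=F\big(G(s',t')-\langle Qa(s'),Qa(t')\rangle\big)+O(\delta).
$$
This differs from $F(G)$ by $\lesssim\tau+T\delta$ in $L^2([0,T]^2)$. By Lemma 2(c), replacing it by $F(G)$ costs at most $N^{-c}\tau$.

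We now evaluate the double integral with $F(G_*)$, one eigenvalue at a time. We have $|F(G_*(s',t'))|\le C(1+|t'-s'|)^{-3}$ and
$$
\overline{U_\lambda(s,s')}=\overline{U_\lambda(s,t')}\,e^{i(t'-s')\lambda}\big(1+O(\varepsilon^2|t'-s'|)\big).
$$
Extend the $s'$ integral of the main term to $\mathbb R$. The result is
$$
\varepsilon^2\,\overline{U_\lambda(s,t)}\int_0^t|U_\lambda(t,t')|^2S(\varepsilon^2t',\lambda)\,dt'+O(\varepsilon^2).
$$
Add the contribution of $a(0)$ and use the Duhamel formula for (4). Since $\varepsilon^2=\tau/T$, we obtain, up to an $L^p$ error $C\tau\mathcal R$,
$$
\langle a(s),\Phi a(t)\rangle=\frac1N\sum_k\varphi_k\overline{U_{\lambda_k}(s,t)}\,\tilde n_k(\varepsilon^2t)+\varepsilon^2\int_0^s\!\!\int_0^t\mathsf k_\Phi\,[F(G)-F(G_*)]\,dt'ds', \tag{18}
$$
where
$$
\tilde n_k(\tau')=n(\tau',\lambda_k)+|\psi(\tau',\lambda_k)|^2\big(|a_k(0)|^2-n_0(\lambda_k)\big).
$$

### E. Completion of the Proof

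Take $\Phi=I$. By the assumptions on $d_N$ and $a(0)$, the sum in (18) equals
$$
\int\overline{U_\lambda(s,t)}\,g(\varepsilon^2t,\lambda)\,d\lambda+O(N^{-c}).
$$
The ratio of the $\psi$ factors is $1+O(\varepsilon^2|s-t|)$ in Lipschitz norm. One integration by parts shows that dropping it costs $O(\varepsilon^2)$. The sum is therefore $G_*(s,t)+O(N^{-c})$.

In the integral in (18), the kernel $\mathsf k^0$ contributes at most $C\mathcal R$, because it is integrable in each variable. The kernel $\mathsf k^1$ contributes at most $N^{-c}$, by (14) and Lemma 1.

The case $s<t$ follows by conjugation, since Lemma 1 gives $G_*(s,t)=\overline{G_*(t,s)}+O(\varepsilon^2)$. With (17), we conclude that
$$
Z(t_2)\le C\Big(N^{-c}+Z(t_1)+\big((t_2-t_1)/T\big)^{1/2}Z(t_2)\Big).
$$
We have $Z(0)\le N^{-c}$. Choose $t_2-t_1$ to be a small fixed fraction of $T$ and absorb the last term. A bounded number of steps gives $Z(T)\le N^{-c}$.

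Now take general $\Phi$ and $s=t=T$. Since $p=\log N$, a maximum over $N^C$ grid points costs only a constant in $L^p$. The Lipschitz constants of $G$ and $G_*$ are polynomially bounded in a starred norm. Hence $\|\sup|G-G_*|\|_p\le N^{-c}$. By (14) and Lemma 2(c), the integral term in (18) has $L^{p/2}$ norm at most $N^{-c}\tau$.

Finally, $|\psi(\tau,\lambda)|^2=1+O(\tau)$, so
$$
\Big\|\frac1N\sum_k\varphi_k\Delta_k\Big\|_{p/2}\le N^{-c}\tau .
$$
Markov's inequality and Lemma 7 give the first bound of Theorem 1 for the exact solution. For that solution, $N^{-1}\sum_k|\Delta_k|\le C$ by conservation of mass. Taking expectations with $\varphi_k=\operatorname{sign}\mathbb E\Delta_k$ gives the second bound. ∎

*Proof of Corollary 1.* The eigenvectors of a GUE matrix are Haar distributed and independent of its eigenvalues. The semicircle density has bounded variation, and $h(\sigma)=O(|\sigma|^{-3/2})$. By [18, Theorem 2.2], outside an event of probability smaller than every power of $N$,
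$$
\|\Lambda\|\le3,\qquad d_N\le(\log N)^{C\log\log N}/N .
$$
Extend $n_0=|A|^2\circ\nu^{-1}$ by constants outside $[-2,2]$. It is Lipschitz. After decreasing $\kappa$, Theorem 1 applies conditionally on any such $\Lambda$.

We have $|a_k(0)|^2=n_0(\nu(k/M))$. The function $n(\tau,\cdot)-n_0$ is $C\tau$-Lipschitz, and $N^{-1}\sum_k|\lambda_k-\nu(k/M)|\le C(d_N+1/N)$. We may therefore replace $\lambda_k$ by $\nu(k/M)$. Conservation of mass controls the exceptional event. ∎

## Appendix E. Proof of Theorem 2

### A. Derivatives of Polynomials

We use two classical inequalities.

- *Bernstein* [19]. If $f(s)$ is a finite sum of exponentials $e^{i\omega s}$ with $|\omega|\le q$ and coefficients in a normed space, then $\|f'(0)\|\le q\sup_s\|f(s)\|$.
- *Kahane* [20]. A centered Gaussian vector $Y$ in a normed space satisfies $(\mathbb E\|Y\|^p)^{1/p}\le C\sqrt p\,\mathbb E\|Y\|$.

If $x$ has degree $q$, the function $s\mapsto x(Ve^{sB})$ has frequencies at most $q\|B\|$. Its $(p,r)$ norm is constant by Haar invariance. Hence
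$$
\|\partial_Bx\|_{p,r}\le q\|B\|\,\|x\|_{p,r}. \tag{19}
$$
This holds for any norm on the values of $x$, and also for $r=\infty$. Recall that $\mathbb E\|B\|^2\le C$.

Let $Y(B)$ be a path that depends linearly on $B$. Apply (19), Cauchy–Schwarz in $B$, and then Kahane's inequality at exponents $p$ and $r$. This gives
$$
\big\|\mathbb E_B\,\partial_BY(B)\big\|_{p,r}\le Cq\sqrt{pr}\,\big\|(\mathbb E_B|Y(B)|^2)^{1/2}\big\|_{p,r}. \tag{20}
$$

Write $\partial_B=\sum_{l,k}B_{lk}\partial_{lk}$ and $|\nabla x|^2=\sum_{l,k}|\partial_{lk}x|^2=N\mathbb E_B|\partial_Bx|^2$. Then
$$
\|\nabla x\|_{p,r}\lesssim\sqrt N\|x\|_{p,r},\qquad \Big\|\sum_{l,k}\partial_{lk}W_{lk}\Big\|_{p,r}\lesssim\sqrt N\,\Big\|\Big(\sum_{l,k}|W_{lk}|^2\Big)^{1/2}\Big\|_{p,r}. \tag{21}
$$
The first bound follows from Kahane's inequality and (19). The second is (20) with $Y=N\sum\bar B_{lk}W_{lk}$.

The covariance of $B$ gives $\mathbb EB^2=-I$, $(Qx)_k=-N^{-1}\sum_l\partial_{lk}x_l$, and
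$$
\mathbb E_B\overline{(VBx)_j}(VBy)_j=\langle x,y\rangle,\qquad \mathbb E_B(VBx)_j(VBy)_j=-\tfrac1N(Vx)_j(Vy)_j. \tag{22}
$$

### B. Proof of Parts (a)–(c)

The first bound in (a) follows from (19). The product rule gives
$$
VPx=-\mathbb E_B\,\partial_B(VBx),\qquad PV^*x=-\mathbb E_B[BV^*\partial_Bx]. \tag{23}
$$
By (22), $\mathbb E_B|VBx|_\infty^2\le C\log N\,|x|^2$, so (20) proves the second bound. Test the other identity in (23) against a unit vector. By (22) and Cauchy–Schwarz in each entry, $|PV^*x|\le C\,\mathbb E_B|\partial_Bx|_1$. Now (19) proves the third bound.

Next,
$$
\langle y,Qx\rangle-\langle Qy,x\rangle=\mathbb E_B\,\partial_B\langle y,Bx\rangle,\qquad \mathbb E_B|\langle y,Bx\rangle|^2=|x|^2|y|^2/N .
$$
Thus (20) proves the first statement of (b).

The relation $[\partial_B,\partial_{B'}]=\partial_{[B,B']}$ gives $[\partial_{mk},\partial_{lm}]=1_{k=l}\partial_{mm}-\partial_{lk}$. For $f=\operatorname{diag}(f_m)$, it follows that
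$$
\big(QfQx-(\operatorname{tr}f)Qx\big)_k=\frac1{N^2}\sum_{l,m}\partial_{lm}\big(f_m\partial_{mk}x_l\big)+\frac1{N^2}\sum_mf_m\partial_{mm}x_k .
$$
The vectors $(W_{lm})_k=f_m\partial_{mk}x_l$ satisfy $\sum_{l,m}|W_{lm}|^2\le C|\nabla x|^2$. Both bounds in (21) together show that the first term has norm $\lesssim N^{-1}\|x\|_{p,r}$. The second term is at most $CN^{-3/2}|\nabla x|$ pointwise. Integrating $W$ in $s$ before applying (21) proves (c).

Taking $f=I$ gives $\|QPx\|_{p,r}\lesssim\delta^2\|x\|_{p,r}$. With the first statement of (b), this proves the second.

### C. Proof of Part (d)

Let $\zeta=VPy$. We first compute two covariances:
$$
\mathbb E_B\big[\overline{(VBx)_j}\,\partial_B\zeta_j\big]=\langle x,Py\rangle+O(\delta),\qquad \mathbb E_B\big[(VBx)_j\,\partial_B\zeta_j\big]=O(\delta). \tag{24}
$$
The errors are measured as vectors indexed by $j$.

The GUE law is invariant under conjugation, so $Q$ commutes with $B+\partial_B$ for each fixed $B$. Therefore
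$$
\partial_B\zeta=VP(B+\partial_B)y=VBy-VQBy+VP\partial_By .
$$
By (22), the first term contributes $\langle x,y\rangle$ to the first covariance and $O(\delta)$ to the second. The middle term contributes $O(\delta)$ to both, since $\mathbb E_B|QBy|^2=N^{-3}|\nabla y|^2$.

For the last term, (23) gives a product rule for scalar polynomials $f$:
$$
f\,(VPy)_j=(VP(fy))_j+\mathbb E_B\big[\partial_Bf\,(VBy)_j\big]. \tag{25}
$$
Put $y^{jk}=\sum_l\bar V_{jl}\partial_{lk}y$. By (25) with $f=\bar V_{jl}$ and (22), the contribution to the first covariance is
$$
\frac1N\sum_{k,l}\bar x_k\bar V_{jl}(VP\partial_{lk}y)_j=-\langle x,Qy\rangle+\frac1N\sum_k\bar x_k(VPy^{jk})_j .
$$
The last vector has norm at most $|x|\big(N^{-2}\sum_{j,k}|(VPy^{jk})_j|^2\big)^{1/2}$. Apply (23) and (20) in the Hilbert space of arrays indexed by $(j,k)$. Unitarity of $V$ gives $\sum_{j,k}|y^{jk}|^2=|\nabla y|^2$. So the square root has $(p,r)$ norm $\lesssim N^{-1}\|\nabla y\|_{p,r}\lesssim\delta\|y\|_{p,r}$.

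Similarly, put $\tilde y^{jl}=\sum_kV_{jk}\partial_{lk}y$. The contribution to the second covariance is
$$
-\frac1N\sum_lx_l\Big((VP\tilde y^{jl})_j-\frac1N(V\tilde y^{jl})_j\Big).
$$
It is $O(\delta)$ by the same argument, together with $N^{-1}|(V\tilde y^{jl})_j|\le|\tilde y^{jl}|$. This proves (24).

Write the left side of (d) as $\langle VPx^1,\phi\rangle$, where $\phi$ is the entrywise product of the other factors. By (23),
$$
\langle VPx^1,\phi\rangle=-\mathbb E_B\,\partial_B\langle VBx^1,\phi\rangle+\mathbb E_B\langle VBx^1,\partial_B\phi\rangle .
$$
The first term is $O(\delta)$ by (20) and part (a). In the second, differentiate one factor at a time and apply (24). The remaining factors in each error term are bounded in $|\cdot|_\infty$ by part (a).

Conjugated factors contribute $O(\delta)$. The factor $VPy^\alpha$ contributes $\langle x^1,Py^\alpha\rangle$ times the average of the remaining product. By part (b), this coefficient equals $\langle Px^1,Py^\alpha\rangle+O(\delta)$. Induction on $m$ proves (d). ∎
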